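# Exact almost sure laws for the information determinant and the forecast cost of unstable processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The cost of estimating an autoregression while forecasting it is governed by the determinant of the sample information matrix $V_T$. Lin and Wei found the almost sure limit of $\log\det V_T/\log T$ when the unit roots are $1$ and $-1$, both simple, and the errors have more than two moments. We find the exact lower and upper almost sure envelopes of $\det V_T$ itself, constants included. The unit roots may be real or complex and of any multiplicity, and the i.i.d. errors need only a finite variance. The lower constant is explicit and comes from an extremal problem solved by the Bessel polynomials. The strong law for the accumulated forecast cost conjectured by Lin and Wei follows under the same assumptions. Under an additional logarithmic moment condition, the cost also obeys a central limit theorem and a law of the iterated logarithm.

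## 1. Introduction

A forecaster who must estimate the coefficients of a model pays for this with larger forecast errors. Consider the AR($p$) process

$$y_t=\beta_1y_{t-1}+\cdots+\beta_py_{t-p}+\epsilon_t,\qquad \phi(z)=1-\sum_{i=1}^p\beta_iz^i=\prod_{i=1}^p(1-\rho_iz), \tag{1}$$

where $|\rho_i|\le1$ and the errors have variance $\sigma^2$. Some $\rho_i$ may be zero, so $p$ may exceed the true order. Let $\lambda_1,\dots,\lambda_r$ be the distinct $\rho_i$ of modulus one, and let $d_1,\dots,d_r$ be their multiplicities. The two members of a conjugate pair are listed separately. Put

$$m=\sum_jd_j,\qquad \kappa=\sum_jd_j^2,\qquad \boldsymbol y_t=(y_t,\dots,y_{t-p+1})',\qquad V_T=\sum_{t=1}^T\boldsymbol y_t\boldsymbol y_t'.$$

Let $\hat y_t$ be the least squares forecast of $y_t$ made at time $t-1$. The part of the accumulated squared error that is due to estimation is $C_T=\sum_{t\le T}(y_t-\hat y_t-\epsilon_t)^2$. Wei [21] related $C_T$ to $\sigma^2\log\det V_T$ and showed that

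$$C_T/\log T\to(p+\kappa)\sigma^2\quad\text{in probability.} \tag{2}$$

Lin and Wei [15, Theorem 1] treated $\phi(z)=(1-z)(1+z)\Psi(z)$ with $\Psi$ stable. For i.i.d. errors with a moment of order greater than two, they proved

$$\log\det V_T/\log T\to p+2\quad a.s. \tag{3}$$

This makes (2) an almost sure statement in their model. They conjectured that the same is true with complex unit roots.

Almost sure order bounds for the sample moments of general autoregressions are given by Lai and Wei [14] and Nielsen [17]. Bauer [1] gives bounds for processes integrated of order one at several frequencies. Ing, Lin and Yu [11] analyze accumulated multistep errors with one unit root. Exact lower limits are known for norms of a single process: see Donsker and Varadhan [8] for Brownian motion, and Khoshnevisan and Shi [13], Chen and Li [5] and Zhang [23] for integrated processes. These results do not determine the lower limit of a determinant, which also becomes small when its components are nearly collinear. We know of no earlier exact almost sure constants for $\det V_T$ when $m\ge2$.

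This paper proves that, for every configuration of unit roots and with only a finite variance,

$$\liminf_{T\to\infty}\frac{(\log\log T)^{\kappa}\det V_T}{T^{p+\kappa}}=\sigma^{2p}c_\phi c_-,\qquad \limsup_{T\to\infty}\frac{\det V_T}{T^{p+\kappa}(\log\log T)^{m}}=\sigma^{2p}c_\phi c_+\quad a.s.$$

Here

$$c_\phi=\prod_{(i,l):\,\rho_i\bar\rho_l\ne1}\frac1{|1-\rho_i\bar\rho_l|},\qquad c_-=\frac{(\kappa/4)^\kappa}{2^m\prod_jb_{d_j}},\qquad b_d=1^1\,3^3\cdots(2d-1)^{2d-1}, \tag{4}$$

and $c_+$ is defined before Theorem 1. Thus $\log\det V_T-(p+\kappa)\log T$, which (3) bounds by $o(\log T)$ in one model, oscillates between $-\kappa\log\log\log T$ and $m\log\log\log T$, and the constant terms of both envelopes are identified. We then prove the conjecture of [15] and find the fluctuations of $C_T$ about $(p+\kappa)\sigma^2\log T$.

Section 2 contains six lemmas followed by the main theorem. Section 3 applies the theorem to forecasting and model selection. Section 4 lists what remains open.

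## 2. Main theorem

Throughout, the $\epsilon_t$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and $\boldsymbol y_0$ is independent of them. In the lemmas and all proofs we take $\sigma=1$ and, by conditioning, treat $\boldsymbol y_0$ as fixed. We extend $\{\epsilon_t\}$ to $t\le0$ and write $E_t$ for expectation given $\{\epsilon_s,s\le t\}$. Put $L_T=\log\log\max(T,16)$. A star denotes conjugate transpose, and $\succeq$ is the usual order of Hermitian matrices. In this section $m\ge1$.

We use a complex version of the decomposition of Chan and Wei [4]. Write $\phi=\Phi\Psi$, where $\Phi(z)=\prod_j(1-\lambda_jz)^{d_j}$, and let $q=p-m$. With $B$ the backshift operator, set

$$u^{(k)}_{j,t}=\frac{\phi(B)}{(1-\lambda_jB)^k}\,y_t\quad(1\le k\le d_j),\qquad x_t=\Phi(B)y_t .$$

Collect the $u_{j,t}^{(k)}$ in a vector $\boldsymbol u_t\in\mathbb C^m$, with one block for each $j$. Let $\boldsymbol x_t=(x_t,\dots,x_{t-q+1})'$, which is omitted if $q=0$. Then $(\boldsymbol u_t',\boldsymbol x_t')'=Q\boldsymbol y_t$ for a fixed matrix $Q$, and

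$$u^{(k)}_{j,t}=\lambda_ju^{(k)}_{j,t-1}+u^{(k-1)}_{j,t},\qquad u^{(0)}_{j,t}=\epsilon_t,\qquad \boldsymbol x_t=A\boldsymbol x_{t-1}+\boldsymbol e\,\epsilon_t. \tag{5}$$

Here $\boldsymbol e=(1,0,\dots,0)'$, and the companion matrix $A$ of $\Psi$ has spectral radius less than one. The process $\boldsymbol x_t$ differs by a geometrically decreasing term from the stationary solution $\boldsymbol x_t^\circ$, whose covariance matrix we call $\Gamma$.

Define $\bar\jmath$ by $\lambda_{\bar\jmath}=\bar\lambda_j$. Let $\mathcal E\subset\mathbb C^m$ and $\mathcal E_0\subset\mathbb C^r$ consist of the vectors whose block (respectively coordinate) $\bar\jmath$ is the conjugate of block (coordinate) $j$, for all $j$. These are real Euclidean spaces. The process $\boldsymbol u_t$ is a homogeneous Markov chain on $\mathcal E$, and

$$S_t=\Big(\sum_{s=1}^t\bar\lambda_j^{\,s}\epsilon_s\Big)_{j\le r}\in\mathcal E_0 .$$

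Let $D_n$ be diagonal with entry $n^{-k+1/2}$ in position $(j,k)$, so that $\det D_n^{-2}=n^\kappa$. Put $U_T=\sum_{t=1}^T\boldsymbol u_t\boldsymbol u_t^*$. Let $\hat U_T$ be the same matrix formed from the residuals after regressing each coordinate of $\boldsymbol u_t$, $1\le t\le T$, on all the sequences $\lambda_j^tt^i$ with $j\le r$ and $0\le i\le m$. Then $U_T\succeq\hat U_T$. By (5), $\hat U_T$ does not depend on $\boldsymbol u_0$.

Finally, let $K$ be a positive integer. Given $\boldsymbol z\in\mathcal E$ and a continuous $w:[0,K]\to\mathcal E_0$ with $w(0)=0$, define $X=X[\boldsymbol z,w]$ by

$$X_j^{(1)}(s)=z_j^{(1)}+w_j(s),\qquad X_j^{(k)}(s)=z_j^{(k)}+\int_0^sX_j^{(k-1)}\quad(2\le k\le d_j).$$

Let $\hat X$ be the residual of $X$ after projection in $L^2[0,K]$ on the polynomials of degree at most $m$.

**Lemma 1.** *(a) Suppose that, along a sequence $n\to\infty$ and for some $c_n>0$, we have $c_nD_n\boldsymbol u_0\to\boldsymbol z$ and $c_nn^{-1/2}S_{\lfloor n\cdot\rfloor}\to w$ uniformly on $[0,K]$. The initial state and the errors may depend on $n$. Then $c_n\|D_n\boldsymbol u_{nK}\|\to\|X(K)\|$, and*

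$$\frac{c_n^2}{n}D_nU_{nK}D_n\to\bigoplus_j\int_0^KX_jX_j^*,\qquad \frac{c_n^2}{n}D_n\hat U_{nK}D_n\to\bigoplus_j\int_0^K\hat X_j\hat X_j^*.$$

*(b) The process $n^{-1/2}S_{\lfloor n\cdot\rfloor}$ converges in law to a standard Brownian motion $W$ in $\mathcal E_0$. Hence, if $D_n\boldsymbol u_0\to\boldsymbol z$, the conclusions of (a) hold jointly in law with $c_n=1$ and $w=W$.*

*(c) Almost surely, the sequence $(2nL_n)^{-1/2}S_{\lfloor n\cdot\rfloor}$ is relatively compact in the uniform norm on $[0,1]$. Its limit points are the functions $\int_0^\cdot f$ with $f:[0,1]\to\mathcal E_0$ and $\int_0^1\|f\|^2\le1$. In particular,*

$$u^{(k)}_{j,T}=O(T^{k-1/2}L_T^{1/2})\quad a.s. \tag{6}$$

*Proof.* (a) By (5), the increments of $\bar\lambda_j^tu^{(k)}_{j,t}$ are $\bar\lambda_j^tu^{(k-1)}_{j,t}$. Induction on $k$ gives

$$c_nn^{-k+1/2}u^{(k)}_{j,t}=\lambda_j^tX_j^{(k)}(t/n)+o(1)$$

uniformly in $t\le nK$. For continuous $f$ and $g$, approximation by step functions shows that

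$$\frac1n\sum_{t=1}^{nK}\lambda_j^tf(t/n)\,\overline{\lambda_l^tg(t/n)}\to\delta_{jl}\int_0^Kf\bar g .$$

This proves the assertions about $\boldsymbol u_{nK}$ and $U_{nK}$. It also applies to the regressors $\lambda_j^t(t/n)^i$, whose limiting Gram matrix is nonsingular. Taking a Schur complement proves the assertion about $\hat U_{nK}$.

(b) For $w\in\mathcal E_0$ we have $w^*S_t=\sum_{s\le t}a_s\epsilon_s$, where the $a_s$ are real and bounded and $t^{-1}\sum_{s\le t}a_s^2\to\|w\|^2$. The Lindeberg form of Donsker's theorem applies. The second assertion follows from (a) and the Skorokhod representation.

(c) Let $\chi$ be independent of the errors and Haar distributed on the closure of the group $\{(\bar\lambda_1^t,\dots,\bar\lambda_r^t):t\in\mathbb Z\}$. The vectors $(\chi_j\bar\lambda_j^t\epsilon_t)_j$ form a stationary martingale difference sequence in $\mathcal E_0$. It is ergodic, being a factor of the product of an ergodic rotation and an i.i.d. shift. Its covariance is the identity, because $E\chi_j\bar\chi_l=\delta_{jl}$.

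By Cuny [6, Corollary 2.6], the partial sums of a stationary ergodic square integrable martingale difference sequence in a Euclidean space can be coupled with those of i.i.d. Gaussian vectors of the same covariance, with error $o((nL_n)^{1/2})$ a.s. Strassen's theorem [19] therefore gives (c) for $(\chi_jS_{t,j})_j$. Multiplication by $\bar\chi$ is an isometry of $\mathcal E_0$, so (c) holds for $S_t$. Repeated summation gives (6). □

The next lemma is the source of the constant $c_-$. The reverse Bessel polynomials are defined by

$$\theta_0=1,\qquad\theta_1(s)=s+1,\qquad\theta_d(s)=(2d-1)\theta_{d-1}(s)+s^2\theta_{d-2}(s). \tag{7}$$

Thus $\theta_d(s)=s^d+\frac12d(d+1)s^{d-1}+\cdots+(2d-1)!!$. We use their classical Padé property (see Grosswald [9]):

$$\theta_d(-s)/\theta_d(s)=e^{-2s}+O(s^{2d+1}),\qquad s\to0. \tag{8}$$

Let $\boldsymbol p(s)=(s^{d-1},\dots,s,1)'$ and $\boldsymbol v(\omega)=\boldsymbol p(i\omega)/(i\omega)^d$. For a positive definite Hermitian $d\times d$ matrix $H$, put

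$$\Lambda(H)=\frac1{4\pi}\int_{\mathbb R}\log\big(1+\boldsymbol v(\omega)^*H\boldsymbol v(\omega)\big)\,d\omega .$$

**Lemma 2.** *For every such $H$,*

$$\Lambda(H)\ge\frac{d(d+1)}4\Big(\frac{\det H}{b_d}\Big)^{1/(d(d+1))}. \tag{9}$$

*The zeros of $\theta_d$ have negative real parts. For $\tau>0$, write $a(s)=\tau^d\theta_d(s/\tau)=s^d+\boldsymbol a'\boldsymbol p(s)$ and $\Sigma=(2\pi)^{-1}\int\boldsymbol p(i\omega)\boldsymbol p(i\omega)^*|a(i\omega)|^{-2}d\omega$. Then*

$$\det\Sigma=\frac1{2^db_d\,\tau^{d^2}},\qquad \boldsymbol a'\Sigma\boldsymbol a=\frac{\tau d^2}2. \tag{10}$$

*Proof.* Replacing the entries $H_{kl}$ by $\tau^{k+l}H_{kl}$ multiplies $\Lambda(H)$ by $\tau$ and $\det H$ by $\tau^{d(d+1)}$. So the ratio $\Lambda(H)/(\det H)^{1/(d(d+1))}$ is invariant under this scaling.

Suppose $\|H_n\|\to\infty$. Along any subsequence on which the leading unit eigenvectors converge, $\boldsymbol v^*H_n\boldsymbol v\to\infty$ for all but finitely many $\omega$. Fatou's lemma then gives $\Lambda(H_n)\to\infty$. Since $\Lambda$ is continuous, it attains its minimum on $\{\det H=1\}$, and the minimizer also minimizes the ratio.

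At a minimizer we may differentiate under the integral, since the differentiated integrand is $O(\min(1,\omega^{-2}))$. The Lagrange condition is

$$H=c\,\Sigma^{-1},\qquad\text{where }\ \Sigma=\frac1{2\pi}\int\frac{\boldsymbol v\boldsymbol v^*}{1+\boldsymbol v^*H\boldsymbol v}\,d\omega\ \text{ and }\ c>0.$$

The scaling above multiplies $c$ by $\tau$. We may therefore fix a minimizer of the ratio with $c=1/2$.

The polynomial $\omega^{2d}+\boldsymbol p(i\omega)^*H\boldsymbol p(i\omega)$ is monic and positive on $\mathbb R$. It thus equals $|a(i\omega)|^2$ for some $a(s)=\prod_{k=1}^d(s+\mu_k)$ with $\operatorname{Re}\mu_k>0$. We show that $a=\theta_d$.

The matrix $\Sigma$ is the Gram matrix of the coordinates of $\boldsymbol p/a$ in $L^2(i\mathbb R,d\omega/2\pi)$. Their span has the Malmquist–Takenaka orthonormal basis

$$\frac{(2\operatorname{Re}\mu_k)^{1/2}}{s+\mu_k}\prod_{l<k}\frac{s-\bar\mu_l}{s+\mu_l},\qquad k=1,\dots,d.$$

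The coordinates of $\Sigma^{-1/2}\boldsymbol p/a$ form another orthonormal basis, and the sum of squared moduli is the same for both. Hence, at $s=i\omega$,

$$1-\frac{\omega^{2d}}{|a|^2}=\frac{\boldsymbol p^*\Sigma^{-1}\boldsymbol p}{2|a|^2}=\sum_k\frac{\operatorname{Re}\mu_k}{|i\omega+\mu_k|^2}. \tag{11}$$

Let $F(s)=\prod_k(\bar\mu_k-s)/(\mu_k+s)$. On the imaginary axis, $F'/F$ is $-2$ times the right side of (11). So $F'/F=-2+O(s^{2d})$, and $F(s)/F(0)=e^{-2s}+O(s^{2d+1})$. Two ratios of polynomials of degree at most $d$ that agree to this order are identical. By (8), $F(s)/F(0)=\theta_d(-s)/\theta_d(s)$. There is no cancellation in $F$, so comparing poles gives $a=\theta_d$. In particular, $\theta_d$ has its zeros in the open left half-plane, and $\Sigma$ is the matrix in the statement with $\tau=1$.

We now evaluate the constants. The symmetric integral of $\log(|i\omega+\mu|^2/\omega^2)$ over $\mathbb R$ is $2\pi\operatorname{Re}\mu$. Therefore

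$$\Lambda(H)=\tfrac12\sum_k\operatorname{Re}\mu_k=d(d+1)/4 .$$

For distinct $\mu_k$, the functions $1/(s+\mu_k)$ have the Cauchy Gram matrix $(1/(\mu_k+\bar\mu_l))$. They are obtained from $\boldsymbol p/a$ by a matrix whose determinant has modulus $\prod_{k<l}|\mu_k-\mu_l|$. Cauchy's formula, extended by continuity to repeated $\mu_k$, gives

$$\frac1{\det\Sigma}=\prod_{k,l}(\mu_k+\bar\mu_l)=\prod_{\theta_d(\alpha)=0}|\theta_d(-\alpha)| .$$

Induction in (7) shows that $\theta_d(s)\theta_{d-1}(-s)-\theta_d(-s)\theta_{d-1}(s)=2(-1)^{d-1}s^{2d-1}$. Take the product of this identity over the zeros of $\theta_d$. With $r_d$ the absolute value of the resultant of $\theta_d$ and $\theta_{d-1}$, we get

$$r_d/\det\Sigma=2^d\big((2d-1)!!\big)^{2d-1}.$$

Evaluating (7) at the zeros of $\theta_{d-1}$ gives $r_d=((2d-3)!!)^2r_{d-1}$, and $r_1=1$. Thus $r_d=\prod_{k\le d}(2k-1)^{2(d-k)}$, and $1/\det\Sigma=2^db_d$. The minimizer therefore has $\det H=b_d$, which proves (9).

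Finally, let $g(s)=1-s^d/\theta_d(s)$. Then $\boldsymbol a'\Sigma\boldsymbol a=(2\pi)^{-1}\int|g(i\omega)|^2d\omega$, and $|g|^2=2\operatorname{Re}g-(1-|1-g|^2)$. The function $g$ is analytic in the right half-plane and $sg(s)\to d(d+1)/2$ at infinity. Contour integration gives $(2\pi)^{-1}\int2\operatorname{Re}g=d(d+1)/2$. By (11), $(2\pi)^{-1}\int(1-|1-g|^2)=d/2$. This proves (10) for $\tau=1$, and the substitution $\omega\to\tau\omega$ gives the general case. □

Let $\mathcal P$ be the closed cone of nonnegative definite Hermitian $m\times m$ matrices whose blocks satisfy $G_{\bar\jmath\bar l}=\overline{G_{jl}}$. It contains $D_nU_TD_n$, and it contains the inverse of each of its nonsingular members. Put $\hat G_K=\bigoplus_j\int_0^K\hat X_j\hat X_j^*$, where $X=X[0,W]$.

**Lemma 3.** *The matrix $\hat G_1$ is positive definite a.s. For every positive definite $H\in\mathcal P$,*

$$\limsup_{K\to\infty}\frac1K\log E\exp\{-\tfrac12\operatorname{tr}(H\hat G_K)\}\le-\sum_j\Lambda(H_{jj}).$$

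*Proof.* If $\hat G_1$ is singular, then for some $j$ a nontrivial combination of $W_j$ and its repeated integrals is a polynomial. Differentiating the appropriate number of times shows that $W_j$ is continuously differentiable. This has probability zero.

For $l\ne0$ let $\omega_l=2\pi l/K$ and $\zeta_{jl}=K^{-1/2}\int_0^Ke^{-i\omega_ls}dW_j(s)$. The $\zeta_{jl}$ with $l\ge1$ are independent standard complex normal variables, and $\zeta_{\bar\jmath,-l}=\overline{\zeta_{jl}}$. Expand the bridge $W_j(s)-sW_j(K)/K$ in a Fourier series and integrate repeatedly. This shows that $X_j$ differs by polynomials of degree at most $d_j$ from

$$X_j^{\rm per}(s)=K^{-1/2}\sum_{l\ne0}\zeta_{jl}\,\boldsymbol v(\omega_l)e^{i\omega_ls},$$

where $\boldsymbol v$ has dimension $d_j$.

Regard $Y=(H_{jj}^{1/2}X_j^{\rm per})_j$ as a centered Gaussian element of the real Hilbert space $L^2([0,K];\mathbb C^m)$, with covariance operator $\mathcal C$. Let $g_j=\boldsymbol v^*H_{jj}\boldsymbol v$, so that $g_{\bar\jmath}(-\omega)=g_j(\omega)$. By Parseval's identity,

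$$\det(I+\mathcal C)^{-1/2}=Ee^{-\|Y\|^2/2}=\prod_j\prod_{l\ne0}(1+g_j(\omega_l))^{-1/2},\qquad\operatorname{tr}\mathcal C=O(K^{2m}).$$

Now $\operatorname{tr}(H\hat G_K)=\|\Pi Y\|^2$, where $\Pi$ is an orthogonal projection of real corank $k_0=2m(m+1)$. By the minimax principle, the $i$th largest eigenvalue of $\Pi\mathcal C\Pi$ is at least the $(i+k_0)$th largest eigenvalue of $\mathcal C$. Hence

$$Ee^{-\|\Pi Y\|^2/2}=\det(I+\Pi\mathcal C\Pi)^{-1/2}\le(1+\operatorname{tr}\mathcal C)^{k_0/2}\det(I+\mathcal C)^{-1/2}.$$

The first factor grows polynomially in $K$. By Fatou's lemma, $\liminf_K(2K)^{-1}\sum_{l\ne0}\log(1+g_j(\omega_l))\ge\Lambda(H_{jj})$. The result follows. □

The next two lemmas divide the sample into a number of blocks of order $L_T$ and use only weak convergence within a block. This device is familiar from proofs of Chung's law under a second moment; see Jain and Pruitt [12] and de Acosta [7]. The covering and change of measure arguments follow the usual pattern of large deviation theory, as in [8].

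**Lemma 4.** *Almost surely,*

$$\liminf_{T\to\infty}\frac{L_T^\kappa\det U_T}{T^{m+\kappa}}\ge c_-,\qquad\text{and}\qquad\lambda_{\min}(D_TU_TD_T)\ge TL_T^{-2m}\ \text{ for all large }T. \tag{12}$$

*Proof.* Put $G_{n,N}=(nN)^{-1}D_nU_{nN}D_n$. Divide $\{1,\dots,nN\}$ into $\lfloor N/K\rfloor$ blocks of length $nK$ and a remainder. Discard the remainder and take residuals separately in each block. The residuals do not depend on the state at the start of the block. Therefore

$$G_{n,N}\succeq\frac1N\sum_{i=1}^{\lfloor N/K\rfloor}\hat G^{(i)}_{n,K}, \tag{13}$$

where the summands are independent copies of $\hat G_{n,K}=n^{-1}D_n\hat U_{nK}D_n$. By Lemma 1, $\hat G_{n,K}\to\hat G_K$ in law as $n\to\infty$.

First take $K=1$. By Lemma 3 there is $\delta>0$ with $E\exp\{-\lambda_{\min}(\hat G_1)/\delta\}<e^{-3}$. The same bound holds for $\hat G_{n,1}$ when $n$ is large. Since $\lambda_{\min}$ is superadditive, (13) and Markov's inequality give, for large $n$ and all $N$,

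$$P(\lambda_{\min}(G_{n,N})\le\delta)\le e^{-2N}. \tag{14}$$

Next fix $0<c<c_-$. Put $\tau=4/\kappa$ and $3\eta=\kappa^{-1}\log(c_-/c)$. The set

$$\mathcal K=\{G\in\mathcal P:\lambda_{\min}(G)\ge\delta,\ \det G\le c\}$$

is compact. For $G_0\in\mathcal K$ let $H=(\tau/2)G_0^{-1}$. We use (9), the inequality $x\ge\tau(1+\log(x/\tau))$, and Fischer's inequality $\prod_j\det H_{jj}\ge\det H$. They give

$$\sum_j\Lambda(H_{jj})\ge\frac\tau4\Big[\kappa+m+\log\frac{\det H}{\tau^{\kappa+m}\prod_jb_{d_j}}\Big]=\frac{\tau m}4+1+\frac1\kappa\log\frac{c_-}{\det G_0}\ge\frac{\tau m}4+1+3\eta .$$

By Lemma 3 and weak convergence, there is a $K$ such that, for all large $n$,

$$E\exp\{-\tfrac12\operatorname{tr}(H\hat G_{n,K})\}\le\exp\{-K(\tau m/4+1+2\eta)\}.$$

The open set $\mathcal O=\{G:\frac12\operatorname{tr}(HG)<\tau m/4+\eta\}$ contains $G_0$. By (13) and Markov's inequality, $P(G_{n,N}\in\mathcal O)\le Ce^{-(1+\eta)N}$ for large $n$ and all $N$. Finitely many such sets cover $\mathcal K$. Hence, with a new constant $C$, for large $n$ and all $N$,

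$$P(G_{n,N}\in\mathcal K)\le Ce^{-(1+\eta)N}. \tag{15}$$

Fix $\alpha>1$, and let $T_k=\lfloor\alpha^k\rfloor$, $N_k=\lfloor L_{T_k}\rfloor$ and $n_k=\lfloor T_k/N_k\rfloor$. Since $e^{-N_k}=O(1/k)$, the bounds (14) and (15) are summable along this sequence. So, almost surely, $\lambda_{\min}(G_{n_k,N_k})>\delta$ and $\det G_{n_k,N_k}>c$ for all large $k$.

For $T_k\le T<T_{k+1}$ we have $U_T\succeq U_{n_kN_k}$. Consequently

$$\det U_T\ge c\,(n_kN_k)^mn_k^\kappa,\qquad\lambda_{\min}(D_TU_TD_T)\ge\delta\,n_kN_k\,(n_k/T)^{2m-1}.$$

The second bound is of order $TL_T^{1-2m}$, which proves the second claim in (12). The first bound shows that the lower limit in (12) is at least $c\alpha^{-m-\kappa}$. Let $c\uparrow c_-$ and $\alpha\downarrow1$. □

**Lemma 5.** *Almost surely, $\liminf_{T\to\infty}L_T^\kappa\,T^{-m-\kappa}\det U_T\le c_-$.*

*Proof.* Fix $0<\tau<4/\kappa$, $\eta>0$, and $\tau\kappa/4<\nu'<\nu<1$. Let $\boldsymbol a_j$ and $\Sigma_j$ be as in (10) with $d=d_j$, and put $H=\bigoplus_j\Sigma_j^{-1}$. For $X=X[\boldsymbol z,W]$ consider the event

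$$\mathcal A=\Big\{\int_0^KX^*HX<(1+\eta)mK,\ \ \|X(K)\|<1\Big\}.$$

Let $\tilde P$ be the law on $[0,K]$ under which $dW_j=-\boldsymbol a_j'X_j\,ds+d\tilde W_j$, where $\tilde W$ is a standard Brownian motion in $\mathcal E_0$. The drift $\boldsymbol b=(-\boldsymbol a_j'X_j)_j$ is linear and lies in $\mathcal E_0$. By Girsanov's theorem, $\tilde P$ and $P$ are equivalent, and

$$\ell=\log\frac{d\tilde P}{dP}=\int_0^K\langle\boldsymbol b,d\tilde W\rangle+\frac12\int_0^K\sum_j|\boldsymbol a_j'X_j|^2ds .$$

Under $\tilde P$, the drift matrix of $X_j$ has characteristic polynomial $\tau^{d_j}\theta_{d_j}(s/\tau)$. By Lemma 2, $X$ is a stable Ornstein–Uhlenbeck process. Its stationary law is centered Gaussian with $EX_jX_j^*=\Sigma_j$. The ergodic theorem and (10) give, in $\tilde P$-probability as $K\to\infty$,

$$\frac1K\int_0^KX^*HX\to m,\qquad\frac\ell K\to\frac12\sum_j\boldsymbol a_j'\Sigma_j\boldsymbol a_j=\frac{\tau\kappa}4 .$$

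Also, $\tilde P(\|X(K)\|<1)$ has a positive limit. All three limits are uniform in $\|\boldsymbol z\|\le1$, since the effect of $\boldsymbol z$ is deterministic and decays exponentially. We can therefore fix $K$ so large that, for all $\|\boldsymbol z\|\le1$,

$$P(\mathcal A)\ge e^{-\nu'K}\tilde P(\mathcal A,\ \ell\le\nu'K)>e^{-\nu K}.$$

It follows that, for all large $n$ and every initial state in $\mathcal E$ with $\|D_n\boldsymbol u_0\|\le1$,

$$P\Big(\sum_{t=1}^{nK}\boldsymbol u_t^*D_nHD_n\boldsymbol u_t<(1+\eta)mnK,\ \ \|D_n\boldsymbol u_{nK}\|<1\Big)\ge e^{-\nu K}. \tag{16}$$

Indeed, a sequence of exceptions would have a subsequence on which $D_n\boldsymbol u_0$ converges. This would contradict Lemma 1(b) and the portmanteau theorem.

Now let $n_k=k!$, $T_0=0$ and $T_k=T_{k-1}+n_kK\lfloor K^{-1}\log k\rfloor$. Then $T_k\sim n_k\log k$, $L_{T_k}\sim\log k$ and $T_{k-1}/n_k=O(k^{-1}\log k)$. By (6),

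$$\max_{t\le T_{k-1}}\|D_{n_k}\boldsymbol u_t\|\to0\quad a.s. \tag{17}$$

Consider the event

$$\sum_{T_{k-1}<t\le T_k}\boldsymbol u_t^*D_{n_k}HD_{n_k}\boldsymbol u_t\le(1+\eta)mT_k .$$

By (16) and the Markov property, its conditional probability given the past up to $T_{k-1}$ is at least $k^{-\nu}$, provided $k$ is large and $\|D_{n_k}\boldsymbol u_{T_{k-1}}\|\le1$. By (17) and Lévy's conditional Borel–Cantelli lemma, the event occurs infinitely often a.s.

For those $k$, (17) gives $\operatorname{tr}(HD_{n_k}U_{T_k}D_{n_k})\le(1+\eta+o(1))mT_k$. The arithmetic–geometric mean inequality and (10) then yield

$$\det U_{T_k}\le\frac{(1+\eta+o(1))^m\,T_k^m\,n_k^\kappa}{\det H}=\frac{(1+\eta+o(1))^m}{2^m\tau^\kappa\prod_jb_{d_j}}\cdot\frac{T_k^{m+\kappa}}{L_{T_k}^\kappa}.$$

Let $\eta\downarrow0$ and $\tau\uparrow4/\kappa$. □

It remains to separate the stable component. The recursion used below for the cross products extends the one in Lemma 1 of [15].

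**Lemma 6.** *Almost surely,*

$$\sum_{t=1}^Tu^{(k)}_{j,t-1}\epsilon_t=O(T^kL_T),\qquad\sum_{t=1}^T\boldsymbol x_{t-1}\epsilon_t=O\big((TL_T)^{1/2}\big), \tag{18}$$

*and*

$$(1+o(1))\,(U_T\oplus T\Gamma)\succeq QV_TQ^*\succeq(1-o(1))\,(U_T\oplus T\Gamma). \tag{19}$$

*Moreover, $Q$ and $\Gamma$ are nonsingular and $\det\Gamma/|\det Q|^2=c_\phi$.*

*Proof.* We begin with the determinants. The rows of $Q$ are the coefficient vectors of the polynomials $\phi(z)/(1-\lambda_jz)^k$ and $z^i\Phi(z)$, $0\le i<q$. The leading coefficient of $\Phi$ has modulus one. So $|\det Q|$ is the absolute determinant of the first family, reduced modulo $\Phi$, in the basis $1,\dots,z^{m-1}$.

Map each polynomial to its first $d_j$ Taylor coefficients at $\bar\lambda_j$, for all $j$. This map annihilates multiples of $\Phi$. On $1,\dots,z^{m-1}$ it is a confluent Vandermonde matrix, with absolute determinant $\Delta=\prod_{j<l}|\lambda_j-\lambda_l|^{d_jd_l}$. On the first family it is block diagonal, with triangular blocks after reordering. The diagonal entries of block $j$ have modulus $|\Psi(\bar\lambda_j)|\prod_{l\ne j}|\lambda_j-\lambda_l|^{d_l}$. Thus

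$$|\det Q|=\Delta\prod_j|\Psi(\bar\lambda_j)|^{d_j}.$$

Let $\rho_1,\dots,\rho_q$ be the $\rho_i$ of modulus less than one. When they are distinct, the variables $\Psi(B)(1-\rho_iB)^{-1}x^\circ_t$ have covariance matrix $(1/(1-\rho_i\bar\rho_l))$. They are obtained from $\boldsymbol x_t^\circ$ by a matrix of absolute determinant $\prod_{i<l\le q}|\rho_i-\rho_l|$. Cauchy's formula and continuity give the classical identity $\det\Gamma=\prod_{i,l\le q}(1-\rho_i\bar\rho_l)^{-1}$. Combining the two determinants gives $c_\phi$.

For (18) we use an exponential inequality of Bercu and Touati [2]. Let $M$ be a real square integrable martingale with $M_0=0$. Since $e^{x-x^2/2}\le1+x+x^2/2$, the process $\exp\{aM_t-a^2([M]_t+\langle M\rangle_t)/2\}$ is a supermartingale for every real $a$. Hence

$$P\big(|M_t|\ge x\text{ and }[M]_t+\langle M\rangle_t\le y\text{ for some }t\big)\le2e^{-x^2/(2y)}.$$

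Let $f(T)$ be $T^{2k}L_T$ or $T$. Take $y=Cf(2^i)$ and $x^2=4y\log i$, and apply the Borel–Cantelli lemma in $i$ for each integer $C$. It follows that $[M]_T+\langle M\rangle_T=O(f(T))$ a.s. implies $M_T=O((f(T)L_T)^{1/2})$ a.s. For the real and imaginary parts of the first sum in (18), the hypothesis holds with $f(T)=T^{2k}L_T$, by (6) and the strong law. For the second sum it holds with $f(T)=T$, by the ergodic theorem. This proves (18).

The ergodic theorem also gives $T^{-1}\sum_{t\le T}\boldsymbol x_t\boldsymbol x_t'\to\Gamma$, and so $\boldsymbol x_T=o(T^{1/2})$. Fix $j$ and put $Z^{(k)}=\sum_{t=1}^Tu^{(k)}_{j,t}\boldsymbol x_t$. Then $Z^{(0)}=O(T)$, and (5) gives

$$(I-\lambda_jA)Z^{(k)}=Z^{(k-1)}+\lambda_j\boldsymbol e\sum_{t=1}^Tu^{(k)}_{j,t-1}\epsilon_t+\lambda_jA\big(u^{(k)}_{j,0}\boldsymbol x_0-u^{(k)}_{j,T}\boldsymbol x_T\big).$$

The matrix $I-\lambda_jA$ is invertible. By (6), (18) and induction, $Z^{(k)}=O(T^kL_T)$. Together with (12), this gives

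$$\Big\|U_T^{-1/2}\sum_{t=1}^T\boldsymbol u_t\boldsymbol x_t'\Big\|^2\le\frac{\|D_T\sum_{t\le T}\boldsymbol u_t\boldsymbol x_t'\|^2}{\lambda_{\min}(D_TU_TD_T)}=O(L_T^{2m+2})=o(T).$$

Hence $(U_T\oplus T\Gamma)^{-1/2}QV_TQ^*(U_T\oplus T\Gamma)^{-1/2}\to I$, which is (19). □

One more constant is needed for the main result. Let $\mathcal If(s)=\int_0^sf$, acting on $L^2[0,1]$, and define

$$\gamma_j=\max_{\|f\|_2\le1}\det\big(\langle\mathcal I^kf,\mathcal I^lf\rangle\big)_{k,l=1}^{d_j},\qquad c_+=\prod_j\Big(\frac{2d_j}m\Big)^{d_j}\gamma_j .$$

Here $f$ is real valued if $\lambda_j=\pm1$ and complex valued otherwise. The maximum is attained because $\mathcal I$ is compact, and $f=1$ shows that it is positive. For a simple root, $\gamma_j=\|\mathcal I\|^2=4/\pi^2$.

**Theorem 1.** *Let $y_t$ follow (1), with all $|\rho_i|\le1$ and $m\ge1$. Let the $\epsilon_t$ be i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and independent of $\boldsymbol y_0$. Then, with $c_\phi$ and $c_-$ given by (4),*

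$$\liminf_{T\to\infty}\frac{(\log\log T)^\kappa}{T^{p+\kappa}}\det\Big(\sum_{t=1}^T\boldsymbol y_t\boldsymbol y_t'\Big)=\sigma^{2p}c_\phi c_-\quad a.s., \tag{20}$$

$$\limsup_{T\to\infty}\frac1{T^{p+\kappa}(\log\log T)^m}\det\Big(\sum_{t=1}^T\boldsymbol y_t\boldsymbol y_t'\Big)=\sigma^{2p}c_\phi c_+\quad a.s. \tag{21}$$

*Proof.* By Lemma 6, $\det V_T\sim c_\phi T^q\det U_T$ a.s. Lemmas 4 and 5 now give (20).

For (21), apply Lemma 1(a) and (c) with $K=1$ and $c_n=(2L_n)^{-1/2}$. Almost surely, the matrices $(2TL_T)^{-1}D_TU_TD_T$ are bounded, and their limit points are exactly

$$\bigoplus_j\big(\langle\mathcal I^kf_j,\mathcal I^lf_j\rangle\big)_{k,l\le d_j},\qquad f_{\bar\jmath}=\bar f_j,\quad\sum_j\|f_j\|_2^2\le1 .$$

For given $s_j=\|f_j\|_2^2$, the largest determinant of such a matrix is $\prod_j\gamma_js_j^{d_j}$. This product is largest at $s_j=d_j/m$, a choice that respects $s_{\bar\jmath}=s_j$. Hence

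$$\limsup_{T\to\infty}\frac{\det U_T}{T^{m+\kappa}L_T^m}=2^m\prod_j\gamma_j(d_j/m)^{d_j}=c_+\quad a.s.$$

Restoring the scale of the errors multiplies $\det V_T$ by $\sigma^{2p}$. □

**Remark 1.** Taking logarithms gives, almost surely,

$$\liminf_{T\to\infty}\frac{\log\det V_T-(p+\kappa)\log T}{\log\log\log T}=-\kappa,\qquad\limsup_{T\to\infty}\frac{\log\det V_T-(p+\kappa)\log T}{\log\log\log T}=m. \tag{22}$$

The model of Lin and Wei has $m=\kappa=2$, so (3) follows without their higher moment assumption.

**Remark 2.** If all unit roots are simple, then $c_-=(m/8)^m$ and $c_+=(8/(m\pi^2))^m$. For the model of [15] these are $1/16$ and $16/\pi^4$. If the only unit root is a double root at $1$, then $c_-=1/108$. For a random walk the constants are $1/8$ and $8/\pi^2$. The lower constant is quoted as $1/4$ in [15, equation (5)]. It should be $1/8$, in agreement with the classical estimate $\log P(\int_0^1W^2\le x)\sim-1/(8x)$ as $x\downarrow0$. The argument in [15] does not depend on this value.

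## 3. Implications and applications of the main theorem

In this section we also allow $m=\kappa=0$. In that case $\boldsymbol u_t$ is absent, Lemma 6 still holds, and $\log\det V_T=p\log T+O(1)$.

Let $J_t=\sum_{s=1}^t\boldsymbol y_{s-1}\boldsymbol y_{s-1}'$, and let $t_0$ be the first time at which $J_t$ is nonsingular. By (12) and (19), $t_0$ is finite a.s. The least squares estimate is $\hat\beta_t=J_t^{-1}\sum_{s\le t}\boldsymbol y_{s-1}y_s$, and the forecast is $\hat y_t=\hat\beta_{t-1}'\boldsymbol y_{t-1}$ for $t>t_0$. With sums over $t_0<t\le T$, put

$$C_T=\sum(y_t-\hat y_t-\epsilon_t)^2,\qquad PLS_T=\sum(y_t-\hat y_t)^2 .$$

Let $RSS_T$ be the residual sum of squares of the fit at time $T$.

The proof below starts from the recursive least squares identity used by Wei [21, 22]. Fluctuation results of the type in part (b) are known for martingales whose quadratic variation has a deterministic almost sure equivalent; see Chaabane and Maaouia [3]. By Theorem 1, no such equivalent exists when there is a unit root. Liu [16] obtains an upper bound of the order in (23) for a self-tuning regulator.

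**Theorem 2.** *Let $y_t$ follow (1) with all $|\rho_i|\le1$, and let the errors and initial values be as in Theorem 1.*

*(a) $C_T/\log T\to(p+\kappa)\sigma^2$ a.s.*

*(b) If $E(\epsilon_1^2\log^+|\epsilon_1|)<\infty$, then*

$$\frac{C_T-(p+\kappa)\sigma^2\log T}{(\log T)^{1/2}}\to N\big(0,\,4(p+\kappa)\sigma^4\big)\quad\text{in law,}$$

*and, for either choice of sign,*

$$\limsup_{T\to\infty}\ \pm\frac{C_T-(p+\kappa)\sigma^2\log T}{(\log T\,\log\log\log T)^{1/2}}=\sigma^2\sqrt{8(p+\kappa)}\quad a.s. \tag{23}$$

*(c) If $E|\epsilon_1|^\alpha<\infty$ for some $\alpha>2$, then $PLS_T=RSS_T+\sigma^2\log\det V_T+O(1)$ a.s.*

*Proof.* Write $O^*(a_t)$ for a quantity that is a.s. $O(a_tL_t^c)$ for some constant $c$. Let $M_t=\sum_{s=1}^t\boldsymbol y_{s-1}\epsilon_s$, and define

$$R_t=M_t'J_t^{-1}M_t,\qquad h_t=\boldsymbol y_{t-1}'J_t^{-1}\boldsymbol y_{t-1},\qquad e_t=\boldsymbol y_{t-1}'J_{t-1}^{-1}M_{t-1},\qquad g_t=(1-h_t)e_t .$$

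Set $h_t=e_t=g_t=0$ for $t\le t_0$. These three sequences are predictable, and $C_T=\sum e_t^2$. For $t>t_0$ we have the standard identities

$$1-h_t=\frac{\det J_{t-1}}{\det J_t},\qquad RSS_t=\sum_{s=1}^t\epsilon_s^2-R_t,\qquad RSS_t-RSS_{t-1}=(1-h_t)(\epsilon_t-e_t)^2 .$$

With $Y_T=\sum g_t\epsilon_t$, they give

$$C_T=\sum h_t\epsilon_t^2+2Y_T+\sum h_te_t^2-R_T+R_{t_0}. \tag{24}$$

By the Cauchy–Schwarz inequality, $e_t^2\le h_tR_{t-1}/(1-h_t)$. In particular $g_t^2\le\sum_{1\le s<t}\epsilon_s^2$, so $Y$ is a square integrable martingale.

Let $\xi_t=1+\|\boldsymbol x^\circ_{t-1}\|^2$. This sequence is predictable, stationary and integrable, so $\xi_t=o(t)$ a.s. Since $J_t\succeq V_{t-1}$, the bounds (6), (12), (18) and (19) give $h_t=O((L_t^{2m+1}+\xi_t)/t)$ and $R_t=O(L_t^{2m+2})$. Thus

$$h_t\to0,\qquad R_t=O^*(1),\qquad h_t+e_t^2=O^*(\xi_t/t). \tag{25}$$

Put $\zeta_t=\xi_t\epsilon_t^2$ and $I_t=1\{\zeta_t\le t\}$. The $\zeta_t$ are identically distributed and integrable, so $I_t=1$ eventually. The three series

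$$\sum_t\frac{\xi_t^2}{t^2},\qquad\sum_t\frac{E_{t-1}(\zeta_t^2I_t)}{t^2},\qquad\sum_t\frac{E_{t-1}(\zeta_t^{1/2}(1-I_t))}{t^{1/2}} \tag{26}$$

converge a.s. For the last two, Fubini's theorem bounds the expectation by a multiple of $E\zeta_1$. For the first, truncate at $\xi_t\le t$ and argue in the same way.

Under the assumption of (b), $E(\xi_1\log\xi_1)<\infty$. This follows from Jensen's inequality, because $\|\boldsymbol x_t^\circ\|^2$ is bounded by a geometrically weighted sum of the $\epsilon_s^2$, $s\le t$. By independence, $E(\zeta_1\log^+\zeta_1)<\infty$, and so

$$\sum_tt^{-1}E_{t-1}(\zeta_t(1-I_t))<\infty\quad a.s. \tag{27}$$

Under the assumption of (c), $\xi_1$ and $\zeta_1$ have a moment of order greater than one. The series in (26) and (27) then still converge when their terms are multiplied by a sufficiently small positive power of $t$.

(a) By (25) and (26), both $\sum h_t^2$ and $\sum h_te_t^2$ are $O^*(1)$. Also $J_{T+1}=V_T+\boldsymbol y_0\boldsymbol y_0'$ and $h_{T+1}\to0$, so $\log\det J_T=\log\det V_T+O(1)$. Summing $-\log(1-h_t)$ and using (22), we get

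$$\sum h_t=\log\det V_T+O\Big(1+\sum h_t^2\Big)=(p+\kappa)\log T+O^*(1). \tag{28}$$

Next,

$$\sum h_t(\epsilon_t^2-1)=\sum h_t\{\epsilon_t^2I_t-E_{t-1}(\epsilon_t^2I_t)\}-\sum h_tE_{t-1}(\epsilon_t^2(1-I_t))+O(1). \tag{29}$$

A square integrable martingale with predictable variation $v_T$ is $o(v_T)+O(1)$ a.s. By (25) and (26), the first sum on the right of (29) has predictable variation $O^*(1)$, so it is $O^*(1)$. The second sum is $o(\log T)$, by (28) and because $t/\xi_t\to\infty$. Finally, $Y_T=o(C_T)+O(1)$. Substitution in (24) proves (a).

(b) By (25) and (27), the second sum on the right of (29) is now $O^*(1)$. Therefore

$$C_T-(p+\kappa)\log T=2Y_T+O^*(1). \tag{30}$$

By (a) and (25),

$$\langle Y\rangle_T=\sum g_t^2\sim(p+\kappa)\log T,\qquad\max_{t\le T}g_t^2=O^*(1)=o(\log T)\quad a.s.$$

Since the errors are i.i.d., these two facts imply the conditional Lindeberg condition for $Y_T/(\log T)^{1/2}$. The martingale central limit theorem [10, Corollary 3.1] gives the normal limit.

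For (23), let $Y_T'=\sum g_t\{\epsilon_tI_t-E_{t-1}(\epsilon_tI_t)\}$. By (25) and the third series in (26), $Y_T-Y_T'=O^*(1)$. The predictable variation of $Y'$ is $s_T^2\sim(p+\kappa)\log T$. Its increments are bounded by the predictable quantities $2|g_t|(t/\xi_t)^{1/2}=O^*(1)$.

Stout's theorem [18] applies to a square integrable martingale with $s_t^2\to\infty$ whose increments are bounded by $k_ts_t(\log\log s_t^2)^{-1/2}$, where $k_t$ is predictable and tends to zero a.s. It states that the upper limit of the martingale divided by $(2s_t^2\log\log s_t^2)^{1/2}$ is one a.s. Apply it to $Y'$ and $-Y'$ and use (30).

(c) The recursion for $RSS_t$ gives $PLS_T-RSS_T=\sum h_t(\epsilon_t-e_t)^2+O(1)$. The extra power of $t$ now available in (26) and (27) absorbs the powers of $L_t$ in (25). So $\sum h_t^2$, $\sum h_te_t^2$ and both sums on the right of (29) converge a.s. The martingale $\sum h_te_t\epsilon_t$ converges too, since its predictable variation is bounded. Hence $PLS_T-RSS_T=\sum h_t+O(1)$, and the first equality in (28) proves (c). □

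Part (a) is the conjecture of Lin and Wei, with no moment assumed beyond the variance. It also measures the gain from knowing the unit roots. If $\Phi$ is imposed and only the stable AR($q$) model for $\Phi(B)y_t$ is estimated, the limit in (a) is $q\sigma^2$. The saving is therefore almost surely equivalent to $(m+\kappa)\sigma^2\log T$. Part (b) shows that the random variation of each cost is of the smaller order $(\log T)^{1/2}$.

Fitting an order $p'>p$ adds zeros to the list of the $\rho_i$ and leaves $\kappa$ unchanged. Since $PLS_T=\sum\epsilon_t^2+C_T(1+o(1))$ a.s., part (a) gives

$$PLS_T(p')-PLS_T(p)\sim(p'-p)\sigma^2\log T\quad a.s.$$

So predictive least squares eventually rejects each overfitted order, under a finite variance alone. Part (c) sharpens Wei's [22] interpretation of this criterion as a residual sum of squares plus an information penalty. Under its moment assumption and for $m\ge1$, both limits in (22) hold with $(PLS_T-RSS_T)/\sigma^2$ in place of $\log\det V_T$.

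Finally, the statistic $\hat\kappa_T=\log\det V_T/\log T-p$, versions of which were proposed in [21] and [15] for detecting unit roots, is strongly consistent for $\kappa$. When $m\ge1$, (22) gives its exact rate. The normalized error $(\hat\kappa_T-\kappa)\log T/\log\log\log T$ has lower limit $-\kappa$ and upper limit $m$ almost surely.

## 4. Conclusions

For every unstable autoregression with i.i.d. errors of finite variance, we have determined both almost sure envelopes of the information determinant. The lower envelope is reached at times when each unit root component imitates a stationary process whose characteristic polynomial is a Bessel polynomial. The optimality condition (11) is the maximally flat delay condition that defines the filters of Thomson [20]. The envelopes are narrow enough to give the strong law for the accumulated forecast cost and, under a logarithmic moment condition, its Gaussian fluctuations.

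For repeated roots the upper constant is given by a variational formula, and we have not found a closed form. Dependent errors, explosive roots and multistep forecasts are not covered.
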